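\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\bm{1}}
\newcommand{\I}{\bm{I}}
\newcommand{\e}{\bm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
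\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bLam}{\bm{\Lambda}}
\newcommand{\Tt}[1]{\widetilde{\bm{T}}^{(#1)}}
\newcommand{\Lop}[2]{\mathcal{L}^{(#1,#2)}}
\newcommand{\emp}{\varnothing}
\allowdisplaybreaks

\begin{document}

\title{Colored Markov-Modulated Brownian Motion with Zero Launch Heights and a Continuum of Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The product-form stationary distribution of colored Markov-modulated Brownian motion is known for finitely many ordered colors and strictly positive launch heights. We extend it to stacks in which layers may start at height zero and the color may vary along the stack as a Markov process on a Polish space. The resulting process is a Markov-modulated Brownian snake. Assuming bounded coefficients and jump rates, volatilities bounded away from zero, and an irreducible boundary phase process, we give a necessary and sufficient condition for a stationary law to exist, under both hold-and-jump and regulated-base conventions. The law is unique, is given by a matrix product integral along the stack, and is the total-variation limit from every state that empties almost surely. The backward recursion over colors is replaced by the minimal solution of one matrix-valued semilinear equation. For finitely many colors the condition is spectral and the density is a finite product of matrices.
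\end{abstract}

\section{Introduction}
\label{sec:intro}

In a preemptive workload stack, new work is placed above the work in progress, and nothing beneath it moves until it has been cleared. Last-come, first-served preemptive-resume queues are the standard example \citep{HeAlfa1998}. When the dynamics depend on the kind of work at the top, the state has to record the composition of the whole stack. For discrete stacks, \citet{YeungSengupta1994} expressed the stationary law as a product of matrices, one for each stored item, and \citet{He2003} studied the classification of such chains by a Perron--Frobenius eigenvalue.

\citet{VanHoudt2026} obtained a product form for a continuous stack by coloring the content of a Markov-modulated fluid queue. \citet{BMP2026} carried the construction over to Markov-modulated Brownian motion (MMBM), and their theorems are our starting point. They treat finitely many colors stacked in increasing order, give sufficient conditions for stability, and require every new layer to start at a strictly positive height. The last requirement is absent from the fluid model. It is imposed because a Brownian layer started at zero is depleted at once, which leaves the active color undefined. The same authors leave open the case where launches depend on the contents of the stack.

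The present paper removes these restrictions by letting the color evolve in the \emph{height} variable. As the workload rises, the added work is colored by a Markov process that continues from the color at the top. As the workload falls, work is erased. A jump of the color process creates a layer of height zero, and a diffusing color process produces a stack with no layers at all. Drift, volatility, phase changes and launches of positive height all depend on the top color and on the phase. Since a color may encode everything below it, they can also depend on the entire stack.

Our main result, Theorem~\ref{thm:main}, decides when this process has a stationary law and gives that law as a matrix product integral. It also gives uniqueness, and convergence in total variation from every state that empties almost surely. It assumes bounded coefficients and jump rates, volatilities bounded away from zero, and irreducibility of the phase process at the empty state. The only unknown in the formula is a matrix function $\bU$ of the color, the minimal solution of
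\[
\cG\bU+\bU^2+\bB\bU+\bA^{-1}\bm R_{\bU}=\bm0 .
\]
Here $\cG$ generates the color process, $\bA$ and $\bB$ are built from the volatilities and drifts, and $\bm R_{\bU}$ accounts for jumps. Corollaries~\ref{cor:finite} and~\ref{cor:ordered} specialize the theorem to finitely many colors. They contain both product forms of \citet{BMP2026} and extend them to zero launch heights. They also show that the drift and moment conditions of that paper are necessary, given its irreducibility hypothesis and provided every color can be reached.

With one phase, constant coefficients and no jumps, our process is the Brownian snake of \citet{LeGall1999}, and the equation above is a matrix version of the scalar semilinear equation of that theory. Invariant measures of unmodulated snakes are classical \citep{LeGall1999,DuquesneLeGall2002}. \citet{DhersinSerlet2000} gave an It\^o formula for the snake and let its speed depend on the tip, and \citet{AbrahamSerlet2002} studied snakes with drift. The link between changes of color and sticky Brownian motion is due to \citet{Warren1997} and was developed by \citet{Watanabe2000}. An uncolored MMBM with a sticky boundary was analyzed by \citet{LatoucheNguyen2015}. Under modulation, excursions above a level are no longer independent, because each hands its final phase to the next. We deal with this through the Wiener--Hopf factorization at random observation times, a familiar device for MMBM \citep{Asmussen1995,NguyenPeralta2022}. We choose the observation rate as a function of the top color, in such a way that the amount of work erased between observations has the same exponential law whatever the colors in the stack.

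Section~\ref{sec:background} recalls the colored MMBM and the Brownian snake, and Section~\ref{sec:model} constructs the model. Section~\ref{sec:analysis} states the results for general colors. Section~\ref{sec:examples} treats finitely many colors and gives examples, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

Throughout, $E$ is a set of $p<\infty$ phases, $\e$ is a column of ones, and inequalities between matrices are entrywise. A subintensity matrix has nonnegative off-diagonal entries and nonpositive row sums. It is conservative if the row sums vanish. A matrix is Hurwitz if its eigenvalues have negative real parts. We use the convention $0\cdot\infty=0$.

\subsection{Colored MMBM with Positive Launch Heights}
\label{sec:bmp}

In the model of \citet{BMP2026} the colors are $1,\dots,C$. While color $c$ is on top and the phase is $i$, the top layer moves as a Brownian motion with drift $\mu_i^{(c)}$ and positive variance, and the phase changes at the off-diagonal rates of a matrix $\bm T^{(c)}$. For $c'>c$, at rate $T^{(c,c')}_{ij}$ the phase becomes $j$ and a layer of color $c'$ is added, with height drawn from a law $F^{(c,c')}_{ij}$ on $(0,\infty)$. The diagonal of $\bm T^{(c)}$ is minus the total rate of all these events. In the hold-and-jump model an empty stack waits for the next launch. In the regulated-base model color $1$ is reflected at zero.

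Deleting the time spent above color $c$ leaves a phase process with some intensity matrix $\Tt c$. Suppose that these matrices are irreducible, that the mean drift of each color under $\Tt c$ is negative, and that the launch heights have finite means. Theorems~4.8 and~4.9 of that paper then give a stationary density with one matrix factor for each layer.

\subsection{Stacks and the Brownian Snake}
\label{sec:snake}

Let $\cC$ be a Polish space of colors with a complete metric $\dist\le1$. Put $\cC_\partial=\cC\cup\{\partial\}$, where $\partial$ is at distance $1$ from every color. A \emph{stack} $w$ consists of a height $|w|\in[0,\infty)$ and a Borel map $w:(0,|w|)\to\cC$, taken modulo null sets. Setting $w(x)=\partial$ for $x\ge|w|$, the stacks form a Polish space $\cW$ under the metric $\int_0^\infty\dist(w(x),w'(x))\,\dd x$. We write $\emp$ for the empty stack, $w_{|m}$ and $w^{|m}$ for the parts of $w$ below and above height $m$, and $w\oplus v$ for $v$ placed on top of $w$. Thus $w=w_{|m}\oplus w^{|m}$.

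The \emph{top color} $\hat w$ of a nonempty stack is the color $c$ for which
\[
\lim_{h\downarrow0}\frac1h\int_{|w|-h}^{|w|}\dist(w(x),c)\,\dd x=0,
\]
or a fixed default color if there is none. We set $\hat\emp=\partial$. The map $w\mapsto\hat w$ is Borel. By Lebesgue's differentiation theorem, $w_{|m}$ has top color $w(m)$ for almost every $m$.

A \emph{color process} is a time-homogeneous Markov process $(\xi_x)_{x\ge0}$ with c\`adl\`ag paths in $\cC$, whose laws $\mathsf P_c$ are Borel in the starting point $c$ and satisfy $\mathsf P_c(\xi_{x-}=\xi_x)=1$ for every $x>0$. Given a law $\nu$ for the bottom color, put $\mathsf P_\partial=\int\nu(\dd c)\mathsf P_c$. The operators
\begin{equation}
\label{eq:growth}
\mathsf G_xf(w)=\mathsf E_{\hat w}\,f(w\oplus\xi_{|x}),\qquad x\ge0,
\end{equation}
form a semigroup, which describes the growth of a stack by $x$ units.

Now fix a continuous path $W\ge0$ and a stack $X_0$ of height $W_0$. The \emph{snake} $X$ driven by $W$ passes from time $s$ to time $t$ by cutting $X_s$ at $m=\min_{[s,t]}W$ and then growing it according to $\mathsf G_{W_t-m}$. These kernels satisfy the Chapman--Kolmogorov equations, so they define $X$ at rational times, and
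\begin{equation}
\label{eq:snake}
X_s\text{ and }X_t\text{ agree below height }\min\nolimits_{[s,t]}W .
\end{equation}
The distance from $X_s$ to $X_t$ is therefore at most $W_s+W_t-2m$. Hence $X$ extends to a continuous process with $|X_t|=W_t$ that satisfies \eqref{eq:snake} at all times. This is Le Gall's construction; see \citet{BLL1997} and \citet[Section~4.1]{DuquesneLeGall2002} for discontinuous color processes.

\section{Colored MMBM with General Colors}
\label{sec:model}

The state is $Z_t=(X_t,J_t)\in\cW\times E$, and $W_t=|X_t|$ is the total workload. The following assumption lists the parameters and is in force throughout.

\begin{assumption}[Bounded, nondegenerate parameters]
\label{ass:bounded}
For each $i\in E$ we are given a color process with laws $\mathsf P^i_c$, bottom law $\nu_i$ and growth semigroup $\mathsf G^i$; a drift $b_i:\cC\to\R$; a variance $2a_i:\cC\to(0,\infty)$; and Borel kernels $\Pi_{ij}(c,\dd v)$, $j\in E$, from $\cC_\partial$ to $\cW$. The functions $a_i$, $1/a_i$, $b_i$ and $r_i(c)=\sum_j\Pi_{ij}(c,\cW)$ are Borel and bounded.
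\end{assumption}

The boundary is described by $\epsilon\in\{0,1\}$ and $\bLam=\diag(\lambda_i)$. In the \emph{hold-and-jump model}, $\epsilon=1$ and $\lambda_i\ge0$. In the \emph{regulated-base model}, $\epsilon=0$, $\lambda_i=1$ and $\Pi_{ij}(\partial,\cdot)=0$. It is convenient to set $a_i(\partial)=1$ and $b_i(\partial)=\lambda_i$, and to write
\[
B_i=b_i/a_i,\qquad \bA=\diag(a_i),\qquad \bB=\diag(B_i),\qquad \bPi=(\Pi_{ij}).
\]
Between jumps, in phase $i$, the workload will satisfy
\begin{equation}
\label{eq:sde}
\begin{gathered}
\dd W_t=\dd M_t+b_i(\hat X_t)\1_{\{W_t>0\}}\dd t+\lambda_i\,\dd\ell_t,\\
\dd\langle M\rangle_t=2a_i(\hat X_t)\1_{\{W_t>0\}}\dd t,\qquad
\1_{\{W_t=0\}}\dd t=\epsilon\,\dd\ell_t .
\end{gathered}
\end{equation}
Here $M$ is a continuous martingale, and $\ell$ is continuous, nondecreasing, and grows only when $W=0$. So $\ell$ is the idle time if $\epsilon=1$ and the Skorokhod regulator if $\epsilon=0$. Define the clock $\kappa_t=\int_0^t\1_{\{W_s>0\}}\dd s+\ell_t$. It satisfies $\kappa_t\ge t$, with equality if $\epsilon=1$. The process is built in three steps.

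\begin{enumerate}
\item Let $W$ solve \eqref{eq:sde} with $a_i=1$ and $b_i=0$ on $\cC$. This is an absorbed, sticky or reflected Brownian motion. Let $X$ be the snake driven by $W$ with the color process of phase $i$. We check in Appendix~\ref{app:proofs} that $X$ is strong Markov.
\item Change time by the inverse of $\int_0^ta_i(\hat X_s)^{-1}\dd s$. Then change the law by the stochastic exponential of $\frac12\int B_i(\hat X_s)\,\dd M_s$. By Girsanov's theorem, \eqref{eq:sde} now holds. We call the result the \emph{phase-$i$ motion}.
\item Run the phase-$i$ motion until a jump $(w,i)\mapsto(w\oplus v,j)$ occurs, which happens at rate $\Pi_{ij}(\hat w,\dd v)$ per unit of $\kappa$. Continue with the phase-$j$ motion. A jump with $v=\emp$ is a plain change of phase.
\end{enumerate}

Steps 2 and 3 are standard transformations that preserve the strong Markov property \citep{Sharpe1988}. Jumps have bounded rate in real time, so there is no explosion. Every step uses the stack only through its top color, which gives the following \emph{locality} property. Let $\tau=\inf\{t\ge0:W_t=0\}$. Started from $(w\oplus v,i)$ and stopped when the workload first equals $|w|$, the process has the law of $(w\oplus X_t,J_t)$, where $(X,J)$ starts from $(v,i)$ and is stopped at $\tau$.

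We need a version of the It\^o formula of \citet{DhersinSerlet2000} for our color processes and boundaries. Call $(g,k)$ a \emph{growth pair} in phase $i$ if $g$ and $k$ are Borel functions on $\cW$, bounded by a polynomial in $|w|$, such that $\mathsf G^i_xg=g+\int_0^x\mathsf G^i_sk\,\dd s$ for all $x\ge0$.

\begin{lemma}
\label{lem:ito}
Let $(g,k)$ be a growth pair in phase $i$, and put $F(w)=\int_0^{|w|}g(w_{|m})\,\dd m$. Then the phase-$i$ motion satisfies
\[
\dd F(X_t)=g(X_t)\,\dd W_t+\tfrac12k(X_t)\,\dd\langle M\rangle_t .
\]
\end{lemma}

To see how zero launch heights arise, consider the \emph{finite-color model} with $\cC=\{1,\dots,C\}$. Take the parameters of Section~\ref{sec:bmp}, now for all $c\in\cC_\partial$ and $c'\in\cC\setminus\{c\}$, and let $\bPi$ consist of those phase changes and launches. In addition, take diagonal matrices $\bLam^{(c,c')}=\diag(\lambda_i^{(c,c')})\ge\bm0$. In phase $i$, let the color process be the chain that jumps from $c$ to $c'$ at rate $\lambda_i^{(c,c')}/a_i(c)$, and set
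\[
b_i(c)=\mu_i^{(c)}+\sum_{c'\ne c}\lambda_i^{(c,c')}\quad(c\in\cC),\qquad
\lambda_i\nu_i(c')=\lambda_i^{(\partial,c')}.
\]
For a regulated base, $\bLam^{(\partial,1)}=\I$ and all other boundary matrices vanish. Apply Lemma~\ref{lem:ito} with $g(w)=\1_{\{\hat w=c'\}}$ for $w\ne\emp$ and $g(\emp)=\nu_i(c')$. Between jumps, the amount $Y^{c'}$ of work of color $c'$ then satisfies
\begin{equation}
\label{eq:sticky}
\dd Y^{c'}_t=\1_{\{\hat X_t=c'\}}\big(\mu_{J_t}^{(c')}\dd t+\dd M_t\big)
+\sum_{c\in\cC_\partial\setminus\{c'\}}\lambda_{J_t}^{(c,c')}\1_{\{\hat X_t=c\}}\,\dd\kappa_t .
\end{equation}
Thus, while $c$ is on top, work of color $c'$ is created without jumps at rate $\lambda_i^{(c,c')}$. This is the mean input of launches of height $\delta$ at rate $\lambda_i^{(c,c')}/\delta$, and it is what we mean by launching at height zero. If the colors are ordered and every $\bLam^{(c,c')}$ other than the base regulator vanishes, we are back in the model of Section~\ref{sec:bmp}.

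\begin{remark}[Dependence on the whole stack]
\label{rem:whole}
Replace $\cC$ by the Polish space $\cC\times\cW$, and give the point at height $x$ of $w$ the color $(w(x),w_{|x})$. The process $(\xi_x,w\oplus\xi_{|x})$ is again a color process, and a block $v$ launched on $w$ becomes $x\mapsto(v(x),w\oplus v_{|x})$. All results of Section~\ref{sec:analysis} therefore hold when $a_i$, $b_i$ and $\bPi$ are Borel functions of the entire stack, subject to the same bounds.
\end{remark}

\section{Semilinear Equation and Stationary Distribution}
\label{sec:analysis}

A function $f$ on $\cW\times E$ is viewed as a column vector $f(w)$. A matrix function of the color acts on $f$ by multiplication at $\hat w$, as in $\bA^{-1}f(w)=\bA(\hat w)^{-1}f(w)$. A matrix kernel acts by appending, as in $\bPi f(w)=\int\bPi(\hat w,\dd v)f(w\oplus v)$. All statements of this section are proved in Appendix~\ref{app:proofs}.

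\subsection{Uniformization and the depletion exponent}

Fix $\theta\ge1$ so large that, for all $i$ and everywhere on $\cC_\partial$,
\begin{equation}
\label{eq:theta}
\theta-B_i\ge1,\qquad q_i:=a_i\theta(\theta-B_i)\ge r_i+1 .
\end{equation}
Replacing $\bPi$ by
\[
\bPi_\theta(c,\dd v)=\bPi(c,\dd v)+\diag\big(q_i(c)-r_i(c)\big)\,\delta_\emp(\dd v)
\]
adds fictitious jumps that do not change $Z$. We call all jumps, real or fictitious, \emph{rings}, and write $\rho$ for the time of the first. Rings do not accumulate in finite time. Define
\begin{align*}
(\cN f)_i(w)&=\mathsf E^i_{\hat w}\int_0^\infty e^{-\int_0^x(\theta-B_i(\xi_s))\dd s}f_i(w\oplus\xi_{|x})\,\dd x,\\
\cD_0f(w)&=\int_0^{|w|}e^{-\theta(|w|-m)}f(w_{|m})\,\dd m .
\end{align*}
With the particular rate $q_i$ in \eqref{eq:theta}, the evolution up to the first ring is explicit.

\begin{lemma}
\label{lem:step}
For every state $(w,i)$ and Borel $f\ge0$,
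\begin{gather}
\Prob_{w,i}(\tau<\rho)=e^{-\theta|w|},\qquad
\E_{w,i}\int_0^{\rho\wedge\tau}f(Z_t)\,\dd t=(\cD_0\cN\bA^{-1}f)_i(w),\label{eq:step}\\
\E_{\emp,i}\int_0^{\rho}f(Z_t)\,\dd\kappa_t=\theta^{-2}\big(f+\bLam\cN\bA^{-1}f\big)_i(\emp).\label{eq:step0}
\end{gather}
\end{lemma}

Put $\cQ=\cN\bA^{-1}\bPi_\theta$. It has the form $\cQ f(w)=\int\bm Q(\hat w,\dd v)f(w\oplus v)$, where the block $v$ is a piece of color path followed by a launched block. Since $q_i/a_i=\theta(\theta-B_i)$, every row of $\bm Q(c,\cdot)$ has total mass $\theta$. So from one ring to the next, an exponential amount of work with rate $\theta$ is erased and, if the stack survives, a block drawn from $\bm Q/\theta$ is added.

An \emph{exponent} is a bounded Borel map $\bU$ from $\cC$ to the subintensity matrices. Its product integral $\bPhi_{\bU}(w)$ is the value at $x=|w|$ of the solution of $\bm Y'(x)=\bU(w(x))\bm Y(x)$, $\bm Y(0)=\I$. It is substochastic, and $\bPhi_{\bU}(w\oplus v)=\bPhi_{\bU}(v)\bPhi_{\bU}(w)$. Define the return matrix
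\[
\bm R_{\bU}(c)=\int\bPi(c,\dd v)\bPhi_{\bU}(v)-\diag(r_i(c)),\qquad c\in\cC_\partial .
\]
For bounded Borel matrix functions on $\cC$, we write $\cG\bU=\bm Y$ if the row vector $\bU_{i\bullet}(\xi_x)-\int_0^x\bm Y_{i\bullet}(\xi_s)\,\dd s$ is a $\mathsf P^i_c$-martingale for all $i\in E$ and $c\in\cC$. Thus $\cG$ applies the generator of the $i$th color process to the $i$th row.

\begin{proposition}
\label{prop:exponent}
Under Assumption~\ref{ass:bounded}, there is a smallest exponent $\bU$ that solves
\begin{equation}
\label{eq:semilinear}
\cG\bU+\bU^2+\bB\bU+\bA^{-1}\bm R_{\bU}=\bm0\qquad\text{on }\cC .
\end{equation}
It satisfies $\Prob_{w,i}(\tau<\infty,\ J_\tau=j)=\bPhi_{\bU}(w)_{ij}$, and it is the increasing limit of
\begin{equation}
\label{eq:iteration}
\bU^{[0]}=-\theta\I,\qquad \bU^{[n+1]}(c)=-\theta\I+\int\bm Q(c,\dd v)\bPhi_{\bU^{[n]}}(v).
\end{equation}
\end{proposition}

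From now on $\bU$ is this \emph{depletion exponent} and $\bPhi=\bPhi_{\bU}$. We extend $\bU$ to $\partial$ by $\bU_{i\bullet}(\partial)=\int\nu_i(\dd c)\bU_{i\bullet}(c)$.

\subsection{Product integrals and occupation measures}

Let $\bK=\bU+\bB$ and $\mathsf G_x=\diag(\mathsf G^i_x)$. Let $\cS$ be the perturbation of $\mathsf G$ by $\bK$, that is, the unique locally bounded solution of
\[
\cS_x=\mathsf G_x+\int_0^x\mathsf G_s\,\bK\,\cS_{x-s}\,\dd s .
\]
Each $\cS_x$ is a nonnegative kernel, because $\bK$ has nonnegative off-diagonal entries. If the color process and its bottom law do not depend on the phase, then
\begin{equation}
\label{eq:FK}
\cS_xf(w)=\mathsf E_{\hat w}\big[\bm\Psi_x\,f(w\oplus\xi_{|x})\big],\qquad
\bm\Psi_x'=\bm\Psi_x\bK(\xi_x),\quad\bm\Psi_0=\I .
\end{equation}
So $\cS_x$ weights a color path by the product integral of $\bK$, taken from the bottom up. In general, the color follows the law attached to the running matrix index. Define
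\begin{equation}
\label{eq:H}
\begin{gathered}
\cJ f(w)=\bA(\hat w)^{-1}\int\bPi(\hat w,\dd v)\int_0^{|v|}\bPhi(v^{|m})f(w\oplus v_{|m})\,\dd m,\\
\cE=\int_0^\infty\cS_x\,\dd x,\qquad
\cH=\sum_{n\ge0}(\cE\cJ)^n\cE\bA^{-1}.
\end{gathered}
\end{equation}
These are nonnegative, possibly infinite kernels, and they do not involve $\theta$. The kernel $\cE$ adds a stretch of work that accumulated continuously. The kernel $\cJ$ adds what is left of a launched block after its upper part has been cleared.

\begin{lemma}
\label{lem:green}
For Borel $f\ge0$, the vector $\Gamma f(w)$ with entries $\E_{w,i}\int_0^\tau f(Z_t)\,\dd t$ is
\[
\Gamma f(w)=\int_0^{|w|}\bPhi(w^{|m})\,\cH f(w_{|m})\,\dd m .
\]
\end{lemma}

No stability condition is needed here, and both sides may be infinite.

\subsection{Product-integral stationary distribution}

The boundary enters through
\begin{equation}
\label{eq:boundary}
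\Tt\partial=\bm R_{\bU}(\partial)+\bLam\bU(\partial),\qquad
\bm m(f)=(\bLam+\cJ)\cH f(\emp).
\end{equation}
The matrix $\Tt\partial$ is a subintensity matrix.

\begin{assumption}[Irreducibility at the boundary]
\label{ass:irr}
The matrix $\Tt\partial$ is irreducible. This is automatic if $p=1$.
\end{assumption}

\begin{theorem}[Product-integral representation]
\label{thm:main}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:irr} hold, under either boundary convention. Then $Z$ has a stationary probability law if and only if every entry of $\bm m(\e)$ is finite. In that case $\Tt\partial$ is conservative, the stationary law $\pi$ is unique, and for every Borel $f\ge0$,
\begin{equation}
\label{eq:main}
\pi(f)=\bm p\Big[\epsilon f(\emp)+(\bLam+\cJ)\sum_{n\ge0}(\cE\cJ)^n\cE\bA^{-1}f(\emp)\Big].
\end{equation}
The row vector $\bm p$ is determined by
\[
\bm p\,\Tt\partial=\bm0,\qquad \bm p\,[\epsilon\e+\bm m(\e)]=1 .
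\]
Moreover, $(\bPhi(w)\e)_i=1$ for $\pi$-almost every $(w,i)$. From every state with this property, in particular from every empty state, the law of $Z_t$ converges to $\pi$ in total variation.
\end{theorem}

The proof cuts the path into cycles that begin and end at the empty stack. The phases at which cycles begin form a chain with transition matrix $\I+\theta^{-2}\Tt\partial$, and the bracket in \eqref{eq:main} is $\theta^2$ times the mean occupation during a cycle. Note that $\cE$ and $\cJ$ map functions of the top color to functions of the top color. Stability and normalization are therefore calculations on $\cC_\partial\times E$.

\section{Computational Considerations and Examples}
\label{sec:examples}

In the finite-color model, write $\bU_c=\bU(c)$, $\bA_c=\bA(c)$ and $\bm\Delta_\mu^{(c)}=\diag(\mu_i^{(c)})$. Let $\bPi^{(c,c')}(\dd y)$ have entries $T_{ij}^{(c,c')}F_{ij}^{(c,c')}(\dd y)$. In agreement with \eqref{eq:boundary}, put
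\[
\Tt c=\bm T^{(c)}+\sum_{c'\ne c}\Big[\bLam^{(c,c')}\bU_{c'}+\int\bPi^{(c,c')}(\dd y)\,e^{\bU_{c'}y}\Big],\qquad c\in\cC_\partial .
\]
Since $\bA_c\,\cG\bU(c)=\sum_{c'\ne c}\bLam^{(c,c')}(\bU_{c'}-\bU_c)$, equation \eqref{eq:semilinear} becomes
\begin{equation}
\label{eq:system}
\bA_c\bU_c^2+\bm\Delta_\mu^{(c)}\bU_c+\Tt c=\bm0,\qquad c\in\cC .
\end{equation}
For ordered colors this system is triangular. In all cases its minimal solution is the limit of \eqref{eq:iteration}. Set $\bK_c=\bU_c+\bA_c^{-1}\bm\Delta_\mu^{(c)}$ and, for $x>0$ and $s\ge0$,
\begin{align}
\Lop c{c'}(x)&=\Big[\bLam^{(c,c')}e^{\bK_{c'}x}
+\int\bPi^{(c,c')}(\dd y)\int_0^{x\wedge y}e^{\bU_{c'}(y-m)}e^{\bK_{c'}(x-m)}\dd m\Big]\bA_{c'}^{-1},\label{eq:L}\\
\bm\Theta^{(c,c')}(s)&=\bLam^{(c,c')}+\int\bPi^{(c,c')}(\dd y)\int_0^ye^{\bU_{c'}(y-m)}e^{-sm}\,\dd m .\notag
\end{align}
Let $\mathfrak K(s)$ be the $Cp\times Cp$ matrix with diagonal blocks $\bK_c$ and off-diagonal blocks $\bA_c^{-1}\bm\Theta^{(c,c')}(s)$. Let $\bm z(s)=[\bm\Theta^{(\partial,1)}(s),\dots,\bm\Theta^{(\partial,C)}(s)]$, and let $\bm a$ be the column with blocks $\bA_c^{-1}\e$. Call an index $(c,i)$ accessible if it can be reached from a nonzero column of $\bm z(0)$ along positive off-diagonal entries of $\mathfrak K(0)$. We delete the other indices from $\mathfrak K$, $\bm z$ and $\bm a$.

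\begin{corollary}[Finitely many colors]
\label{cor:finite}
Under Assumption~\ref{ass:irr}, the finite-color model has a stationary law if and only if $\bm z(0)$ and $\mathfrak K(0)$ are finite and $\mathfrak K(0)$ is Hurwitz. The law then has mass $\epsilon\bm p$ at the empty stack and is carried by stacks with finitely many layers. On stacks whose successive layers have colors $c_1,\dots,c_n$, with $c_k\ne c_{k+1}$, the density of the heights and the phase is
\begin{equation}
\label{eq:product}
\bm p\,\Lop\partial{c_1}(x_1)\,\Lop{c_1}{c_2}(x_2)\cdots\Lop{c_{n-1}}{c_n}(x_n).
\end{equation}
The total workload has the transform
\begin{equation}
\label{eq:PK}
\E_\pi e^{-sW}=\epsilon\bm p\e+\bm p\,\bm z(s)\big(s\I-\mathfrak K(s)\big)^{-1}\bm a,\qquad s\ge0 .
\end{equation}
If all launches have height zero, $W$ has density $\bm p\,\bm z(0)e^{\mathfrak K(0)x}\bm a$ on $(0,\infty)$.
\end{corollary}

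\begin{proof}
Expand $\cS_x$ according to the jumps of the color chain. A jump from $c$ to $c'$ contributes $\bA_c^{-1}\bLam^{(c,c')}$. A stretch of color $c$ and length $x$ contributes $e^{\bK_cx}$, because $\bK(c)-\sum_{c'\ne c}\bA_c^{-1}\bLam^{(c,c')}=\bK_c$. In $\bm m(f)$, a layer of color $c'$ above color $c$ starts either with such a jump or with a factor $\cJ$; for $c=\partial$, the factor $\bLam$ and the bottom law take the place of the jump. The two possibilities give $\bA_c^{-1}$ times the two terms of the bracket in \eqref{eq:L}. Attaching each $\bA_c^{-1}$ to the layer below shows that $\bm m$ has the densities in \eqref{eq:product}, without the factor $\bm p$.

Let $\mathfrak D$ and $\mathfrak O(s)$ be the block-diagonal and off-diagonal parts of $\mathfrak K(s)$, and put $\mathfrak E(s)=\int_0^\infty e^{(\mathfrak D-s\I)x}\dd x$. Integrating over the heights gives
\[
\bm m(e^{-s|\cdot|}\e)=\bm z(s)\sum_{n\ge0}\big(\mathfrak E(s)\mathfrak O(s)\big)^n\mathfrak E(s)\,\bm a ,
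\]
to which only accessible indices contribute. An infinite entry of $\bm z(0)$ or $\mathfrak K(0)$ makes an entry of $\bm m(\e)$ infinite. If there is none, the series is the expansion of $\bm z(s)\int_0^\infty e^{(\mathfrak K(s)-s\I)x}\dd x\,\bm a$. The vectors $\bm a$ and $\e^\top\bm z(0)e^{\mathfrak K(0)}$ are strictly positive, so this is finite at $s=0$ exactly when $\mathfrak K(0)$ is Hurwitz. In that case $\mathfrak K(s)\le\mathfrak K(0)$ is Hurwitz too, and Theorem~\ref{thm:main} gives \eqref{eq:product} and \eqref{eq:PK}. If all launches have height zero, $\bm z$ and $\mathfrak K$ do not depend on $s$, and \eqref{eq:PK} can be inverted.
\end{proof}

\begin{corollary}[Ordered colors]
\label{cor:ordered}
In the finite-color model, suppose that launches of either kind lead from $c\in\cC$ only to colors $c'>c$. Suppose that every color is reached from $\partial$ by a chain of nonzero launch matrices, and that $\Tt c$ is irreducible for all $c\in\cC_\partial$. Then a stationary law exists if and only if both of the following hold.
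\begin{enumerate}
\item[(i)] For $c=C,\dots,1$, the matrix $\Tt c$ is conservative and its invariant probability vector $\bm\eta^{(c)}$ satisfies $\bm\eta^{(c)}\bm\Delta_\mu^{(c)}\e<0$.
\item[(ii)] The law $F_{ij}^{(c,c')}$ has finite mean whenever $T_{ij}^{(c,c')}>0$.
\end{enumerate}
Convergence in total variation then holds from every state.
\end{corollary}

\begin{proof}
By \eqref{eq:system}, $\Tt c=-\bA_c\bK_c\bU_c$. The matrices $\bU_c$ and $\bK_c$ have the same off-diagonal entries, so both are irreducible, and every index is accessible. The matrix $\mathfrak K(0)$ is block triangular with diagonal blocks $\bK_c$.

Fix $c$ and suppose that $\bU_{c'}\e=\bm0$ for all $c'>c$. Then $\Tt c$ is conservative. Write $\bm\eta=\bm\eta^{(c)}$ and $\gamma=\bm\eta\bm\Delta_\mu^{(c)}\e$, and note that $\bm\eta\bA_c\bK_c\bU_c=\bm0$. If $\bU_c\e\ne\bm0$, then $\bU_c$ is invertible and $\bm\eta\bA_c\bK_c=\bm0$. So $\bK_c$ is singular and $\gamma=-\bm\eta\bA_c\bU_c\e>0$. If $\bU_c\e=\bm0$, then $\bm\eta\bA_c\bK_c=\gamma\bm u$, where $\bm u$ is the invariant probability vector of $\bU_c$. Multiplying by the right Perron vector of $\bK_c$ shows that its Perron eigenvalue has the sign of $\gamma$. Hence $\bK_c$ is Hurwitz if and only if $\gamma<0$, and either property forces $\bU_c\e=\bm0$.

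By backward induction, (i) holds exactly when all $\bK_c$ are Hurwitz, and then $\bPhi(w)$ is stochastic for every $w$. In that case $\bm\Theta^{(c,c')}(0)\e=\bLam^{(c,c')}\e+\int y\,\bPi^{(c,c')}(\dd y)\e$, so finiteness of $\bm z(0)$ and $\mathfrak K(0)$ is (ii). Apply Corollary~\ref{cor:finite} and Theorem~\ref{thm:main}.
\end{proof}

Conditions (i) and (ii) are the drift and moment assumptions of \citet{BMP2026}. By Lemma~\ref{lem:green}, the inner integral in \eqref{eq:L}, multiplied by $\bA_{c'}^{-1}$, is their Green kernel for color $c'$. So without zero-height launches, \eqref{eq:product} is their product form. For a regulated base, their anchor density is $\bm p\,\Lop\partial1(x)=\bm p\,e^{\bK_1x}\bA_1^{-1}$. There $\Tt\partial=\bU_1$, which is irreducible when $\Tt1$ is, so Assumption~\ref{ass:irr} adds nothing to their hypotheses.

For the examples, take one phase, no jumps and a regulated base. Then $\pi(f)$ is proportional to
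\begin{equation}
\label{eq:onephase}
\int_0^\infty\mathsf E_\partial\Big[e^{\int_0^xB(\xi_s)\dd s}\,\frac{f(\xi_{|x})}{a(\xi_x)}\Big]\dd x ,
\end{equation}
and $\pi$ exists exactly when this measure is finite. Indeed, by \eqref{eq:FK} the measure $\bm m$ has density $\Phi\in(0,1]$ with respect to \eqref{eq:onephase}, so finiteness is sufficient. Conversely, if $\pi$ exists then $\Phi=1$ almost everywhere by Theorem~\ref{thm:main}, and the two measures coincide.

\begin{example}[Two colors that launch each other]
Let $C=2$, $a=1$, and $\lambda^{(1,2)},\lambda^{(2,1)}>0$. The mass of \eqref{eq:onephase} is
\[
\int_0^\infty(1,0)\exp\left(x\begin{bmatrix}\mu^{(1)}&\lambda^{(1,2)}\\ \lambda^{(2,1)}&\mu^{(2)}\end{bmatrix}\right)\e\,\dd x .
\]
A stationary law exists if and only if both drifts are negative and $\mu^{(1)}\mu^{(2)}>\lambda^{(1,2)}\lambda^{(2,1)}$. Without the ordering, negative drift in each color is therefore not enough.
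\end{example}

\begin{example}[Brownian colors]
Let $\cC=\R$, let $\xi$ be a standard Brownian motion with bottom color $0$, and let $a=1$. Let the drift be $b_+$ on positive colors and $b_-$ on the others. By the arcsine law, the amounts $(y_+,y_-)$ of the two kinds of work have a density under \eqref{eq:onephase} proportional to $(y_+y_-)^{-1/2}e^{b_+y_++b_-y_-}$. A stationary law exists if and only if $b_+<0$ and $b_-<0$. The two amounts are then independent gamma variables of shape $1/2$, and
\[
\E_\pi e^{-sW}=\big[(1+s/|b_+|)(1+s/|b_-|)\big]^{-1/2}.
\]
For $b_+\ne b_-$ this is not rational. By Corollary~\ref{cor:finite}, no finite-color model covered there whose launches all have height zero has this workload law.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

The product form of a colored MMBM does not depend on positive launch heights, on an ordering of the colors, or on the existence of layers. It comes from the fact that suspended work does not move and that the stack is erased continuously from the top. Under Assumptions~\ref{ass:bounded} and~\ref{ass:irr}, the minimal solution of \eqref{eq:semilinear} determines both stability and the stationary law. By Remark~\ref{rem:whole}, this covers launches that depend on the contents of the stack.

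For a general color space, \eqref{eq:semilinear} has to be solved numerically, and we give no rate of convergence for \eqref{eq:iteration}. Our construction excludes phases with zero volatility, unbounded drifts, and launches of positive height at infinite rate. The interacting stacks proposed by \citet{BMP2026} also remain open.

\appendix
\section{Proofs of the Product-Integral Representation}
\label{app:proofs}

We use the following \emph{product rule}, a consequence of Fubini's theorem. Suppose that $Y_x-\int_0^xY'_s\,\dd s$ is a martingale, that $D$ is adapted with absolutely continuous paths, and that $Y,Y',D,D'$ are progressive and bounded on bounded intervals. Then $Y_xD_x-\int_0^x(Y_s'D_s+Y_sD_s')\,\dd s$ is a martingale. The same holds for matrices. By the Markov property, the identity defining a growth pair $(g,k)$ says that $g(w\oplus\xi_{|x})-\int_0^xk(w\oplus\xi_{|s})\,\dd s$ is a $\mathsf P^i_{\hat w}$-martingale for every $w$.

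\begin{proof}[Proof of the strong Markov property in Step 1 and of Lemma~\ref{lem:ito}]
Drop the index $i$ and consider the process of Step 1. It is Markov, because $W$ is Markov, $W_t=|X_t|$, and the conditional law of $(X_s)_{s\le t}$ given $W$ depends only on $(W_s)_{s\le t}$. For the same reason $M$ is a martingale in the filtration of $X$.

For $\beta>0$ put $N_\beta=\int_0^\infty e^{-\beta x}\mathsf G_x\,\dd x$. It\^o's formula for $e^{-\beta^2t-\beta W_t}$ gives
\[
h(w):=\E_w\int_0^\infty e^{-\beta^2t}\dd\ell_t=\frac{e^{-\beta|w|}}{\epsilon\beta^2+\lambda\beta}.
\]
We claim that, for Borel $f$ of polynomial growth,
\begin{equation}
\label{eq:resolvent}
\E_w\int_0^\infty e^{-\beta^2t}f(X_t)\1_{\{W_t>0\}}\dd t
=\int_0^{|w|}e^{-\beta(|w|-m)}N_\beta f(w_{|m})\,\dd m+\lambda h(w)N_\beta f(\emp).
\end{equation}
Stop a Brownian motion of variance $2$ at an independent exponential time of rate $\beta^2$. Its descent to the minimum and its subsequent ascent are independent exponential variables of rate $\beta$. By the definition of the snake, the paths that have not reached zero give the first term. Started at zero, $W$ has $\beta^2$-resolvent density $\lambda h(\emp)e^{-\beta x}$ on $(0,\infty)$, as one finds by solving $\beta^2u-u''=\varphi$ with $\lambda u'(0)=\epsilon\beta^2u(0)$. Since $\E_we^{-\beta^2\tau}=e^{-\beta|w|}$, the remaining paths give the second term.

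The resolvent of $X$ is \eqref{eq:resolvent} plus $\epsilon h(w)f(\emp)$. By \eqref{eq:snake}, for bounded $f$ this function of $w$ is continuous along the paths of $X$. A right-continuous Markov process on a metric space whose resolvents of bounded continuous functions are right-continuous along paths is strong Markov \citep[Theorem~I.8.11]{BlumenthalGetoor1968}. This settles Step 1.

The identity in Lemma~\ref{lem:ito} is preserved by time changes and by locally equivalent changes of measure. So it suffices to prove it in Step 1. Both $(g,k)$ and $(F,g)$ are growth pairs, whence $N_\beta(\beta g-k)=g$ and $N_\beta(\beta F-g)=F$. Therefore $N_\beta(\beta^2F-k)=\beta F+g$. Since $F(\emp)=0$, for $f=\beta^2F-k$ the right side of \eqref{eq:resolvent} equals $F(w)+\lambda h(w)g(\emp)$. This says that the mean of the continuous additive functional
\[
M^F_t=F(X_t)-F(X_0)-\int_0^tk(X_s)\1_{\{W_s>0\}}\dd s-\lambda g(\emp)\ell_t
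\]
has zero Laplace transform in $t$. The mean is continuous in $t$, so it vanishes for all $t$ and $w$. Hence $M^F$ is a martingale.

By the product rule, $(2gF,\,2kF+2g^2)$ is a growth pair, and its integral over the stack is $F^2$. So $F(X_t)^2-\int_0^t(2kF+2g^2)(X_s)\1_{\{W_s>0\}}\dd s$ is a martingale. Comparing with the ordinary It\^o formula for $F(X_t)^2$ gives $\dd\langle M^F\rangle=g(X)^2\,\dd\langle M\rangle$. Now $M^F$ is linear in $(g,k)$ and equals $M$ for the pair $(1,0)$. Polarization gives $\dd\langle M^F,M\rangle=g(X)\,\dd\langle M\rangle$. Thus $M^F-\int g(X)\,\dd M$ has zero quadratic variation, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By monotone convergence we may take $f$ bounded. Drop the index $i$ and let $g=\cN(f/a)$. Put $D_x=\exp(-\int_0^x(\theta-B(\xi_s))\,\dd s)$. By the Markov property,
\[
g(w\oplus\xi_{|x})D_x+\int_0^x(f/a)(w\oplus\xi_{|s})D_s\,\dd s
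\]
is a martingale. The product rule with the factor $1/D$ shows that $(g,(\theta-B)g-f/a)$ is a growth pair.

For a constant $u_0$, consider the bounded function $u(w)=e^{-\theta|w|}u_0+\cD_0g(w)$. It satisfies $u(w)=u_0+\int_0^{|w|}(g-\theta u)(w_{|m})\,\dd m$. Hence
\[
\big(g-\theta u,\ (\theta-B)g-f/a-\theta(g-\theta u)\big)
\]
is a growth pair. Lemma~\ref{lem:ito} and \eqref{eq:sde} give, for the phase-$i$ motion,
\[
\dd u(X_t)=(g-\theta u)(X_t)\,\dd M_t+(qu-f)(X_t)\1_{\{W_t>0\}}\dd t+\lambda\big(g(\emp)-\theta u_0\big)\dd\ell_t ,
\]
because the terms in $g$ cancel in the drift and $a\theta^2-b\theta=q$.

Given the motion, the probability of no ring by time $t$ is $\exp(-\int_0^tq(\hat X_s)\,\dd\kappa_s)\le e^{-\kappa_t}$. Multiply $u(X_t)$ by this factor, stop at $\tau$, and take expectations. This yields
\[
u(w)=u_0\,\Prob_{w,i}(\tau<\rho)+\E_{w,i}\int_0^{\rho\wedge\tau}f(Z_t)\,\dd t .
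\]
As $u_0$ is arbitrary, \eqref{eq:step} follows. Finally, choose $u_0=\theta^{-2}(f(\emp)+\lambda g(\emp))$. Since $q(\partial)=\theta^2-\lambda\theta$, the coefficient of $\dd\ell_t$ becomes $q(\partial)u_0-f(\emp)$. The finite-variation part of $\dd u(X_t)$ is then $(qu-f)(X_t)\,\dd\kappa_t$, and the same argument without stopping gives \eqref{eq:step0}.
\end{proof}

The state after the first ring is obtained by replacing $f$ with $\bPi_\theta f$ in Lemma~\ref{lem:step}:
\begin{equation}
\label{eq:ring}
\E_{w,i}[f(Z_\rho);\rho<\tau]=(\cD_0\cQ f)_i(w),\qquad
\E_{\emp,i}f(Z_\rho)=\theta^{-2}\big(\bPi_\theta f+\bLam\cQ f\big)_i(\emp).
\end{equation}
Let $\bPhi^*(w)_{ij}=\Prob_{w,i}(\tau<\infty,J_\tau=j)$. Summing over the number of rings before $\tau$ gives
\begin{equation}
\label{eq:series}
\bPhi^*=\sum_{n\ge0}(\cD_0\cQ)^n\big(e^{-\theta|\cdot|}\I\big),\qquad
\Gamma=\sum_{n\ge0}(\cD_0\cQ)^n\cD_0\cN\bA^{-1}.
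\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
We first show that an arbitrary exponent $\bU$ solves \eqref{eq:semilinear} if and only if
\begin{equation}
\label{eq:fixed}
\theta\I+\bU(c)=\int\bm Q(c,\dd v)\bPhi_{\bU}(v),\qquad c\in\cC .
\end{equation}
Put $\bV=\theta\I+\bU$ and
\[
\bm Y(c)=\bA(c)^{-1}\int\bPi_\theta(c,\dd v)\bPhi_{\bU}(v)=\theta(\theta\I-\bB(c))+\bA(c)^{-1}\bm R_{\bU}(c).
\]
Then \eqref{eq:semilinear} reads $\cG\bV=(\theta\I-\bB)\bV-\bV\bU-\bm Y$. Fix $i$ and let
\[
\bm\Xi_x=e^{-\int_0^x(\theta-B_i(\xi_s))\dd s}\,\bPhi_{\bU}(\xi_{|x}).
\]
This matrix is invertible, its entries are at most $e^{-x}$, and $\bm\Xi_x'=\big(\bU-(\theta-B_i)\I\big)(\xi_x)\,\bm\Xi_x$. Apply the product rule with $\bm\Xi$ in one direction and with $\bm\Xi^{-1}$ in the other. It shows that row $i$ of \eqref{eq:semilinear} holds if and only if
\[
\bV_{i\bullet}(\xi_x)\bm\Xi_x+\int_0^x\bm Y_{i\bullet}(\xi_s)\bm\Xi_s\,\dd s
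\]
is a $\mathsf P^i_c$-martingale for every $c$. If it is, letting $x\to\infty$ gives $\bV_{i\bullet}(c)=\mathsf E^i_c\int_0^\infty\bm Y_{i\bullet}(\xi_s)\bm\Xi_s\,\dd s$. Conversely, this identity for all $c$ gives the martingale by the Markov property. By multiplicativity of $\bPhi_{\bU}$, the identity is row $i$ of \eqref{eq:fixed}.

By \eqref{eq:series}, $\bPhi^*$ is the smallest nonnegative solution $\bm F$ of
\begin{equation}
\label{eq:linear}
\bm F=e^{-\theta|\cdot|}\I+\cD_0\cQ\bm F .
\end{equation}
Locality and the strong Markov property give $\bPhi^*(w\oplus v)=\bPhi^*(v)\bPhi^*(w)$. Hence $\cQ\bPhi^*=\bV^*\bPhi^*$, where $\bV^*(c)=\int\bm Q(c,\dd v)\bPhi^*(v)$. This matrix is nonnegative with row sums at most $\theta$, so $\bU^*=\bV^*-\theta\I$ is an exponent. Along a fixed stack $w$, equation \eqref{eq:linear} becomes
\[
\bPhi^*(w_{|x})=e^{-\theta x}\I+\int_0^xe^{-\theta(x-m)}\bV^*(w(m))\bPhi^*(w_{|m})\,\dd m .
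\]
This is the integral form of the equation defining $\bPhi_{\bU^*}$. Thus $\bPhi^*=\bPhi_{\bU^*}$, and $\bU^*$ solves \eqref{eq:fixed}.

If an exponent $\bU$ solves \eqref{eq:fixed}, the same computation read backward shows that $\bPhi_{\bU}$ solves \eqref{eq:linear}. So $\bPhi^*\le\bPhi_{\bU}$, and \eqref{eq:fixed} gives $\bU^*\le\bU$.

Finally, for exponents with $\theta\I+\bU\ge\bm0$, the Peano--Baker series of $e^{\theta|w|}\bPhi_{\bU}(w)$ in $\theta\I+\bU$ has nonnegative terms. So $\bPhi_{\bU}$ is increasing in $\bU$ and continuous under increasing limits. The iterates \eqref{eq:iteration} therefore increase, stay below $\bU^*$, and converge to a solution of \eqref{eq:fixed}. By minimality the limit is $\bU^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:green}]
Let $\bV=\theta\I+\bU\ge\bm0$. Averaging row $i$ of \eqref{eq:fixed} over $\nu_i$ shows that \eqref{eq:fixed} also holds at $c=\partial$. Define
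\begin{align*}
\cD g(w)&=\int_0^{|w|}\bPhi(w^{|m})g(w_{|m})\,\dd m,\\
\cP g(w)&=\int\bm Q(\hat w,\dd v)\int_0^{|v|}\bPhi(v^{|m})g(w\oplus v_{|m})\,\dd m .
\end{align*}
We must prove that $\Gamma=\cD\cH$. All kernels below are nonnegative, so sums and integrals may be rearranged freely. We use three identities:
\begin{equation}
\label{eq:three}
\cD=\sum_{n\ge0}(\cD_0\bV)^n\cD_0,\qquad
\cQ\cD=\cP+\bV\cD,\qquad
\cP=\cN(\bV+\cJ).
\end{equation}
The first is the Peano--Baker series of $\bPhi(w^{|m})$. For the second, split the integral defining $\cD g(w\oplus v)$ at height $|w|$. The upper part gives $\cP g(w)$. The lower part is $\bPhi(v)\cD g(w)$, which gives $\bV\cD g(w)$ by \eqref{eq:fixed}.

For the third, write a block of $\bm Q$ as $v=\xi_{|x}\oplus v'$, and split the integral over $m$ at $x$. The range $m>x$ gives $\cN\cJ g$, since fictitious jumps add no height. On the range $m<x$, exchange the integrals over $m$ and $x$ and apply the Markov property of $\xi$ at $m$. In row $i$, the remainder $v^{|m}$ is then governed by $\bm Q_{i\bullet}(\xi_m,\cdot)$. By \eqref{eq:fixed}, this range contributes
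\[
\mathsf E^i_{\hat w}\int_0^\infty e^{-\int_0^m(\theta-B_i(\xi_s))\dd s}\,\bV_{i\bullet}(\xi_m)\,g(w\oplus\xi_{|m})\,\dd m=(\cN\bV g)_i(w).
\]

Next, $\bK=(\bB-\theta\I)+\bV$. Perturbing $\mathsf G$ by $\bB-\theta\I$ gives the killed semigroup whose integral over $x$ is $\cN$. Perturbing that semigroup by $\bV$ gives $\cS$. Integrating the perturbation series over $x$ yields $\cE=\sum_k(\cN\bV)^k\cN$. Now expand the powers of $\cP=\cN\bV+\cN\cJ$ and collect terms by the number of factors $\cJ$. We obtain
\begin{equation}
\label{eq:Hseries}
\cH=\sum_{k\ge0}\cP^k\cN\bA^{-1}=\cN\bA^{-1}+\cP\cH .
\end{equation}

By \eqref{eq:series}, $\Gamma f$ is the smallest nonnegative solution $u$ of $u=\cD_0(\cN\bA^{-1}f+\cQ u)$. By \eqref{eq:three} and \eqref{eq:Hseries},
\[
\cD_0(\cN\bA^{-1}+\cQ\cD\cH)=\cD_0(\cH+\bV\cD\cH)=\cD\cH .
\]
Hence $\Gamma\le\cD\cH$.

For the reverse inequality, let $\cH_n=\sum_{k<n}\cP^k\cN\bA^{-1}$. Suppose that $\Gamma\ge\cD\cH_n$, which is trivial for $n=0$. With $f_w=f(w\oplus\cdot)$, locality gives
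\[
\Gamma f(w\oplus v)=\Gamma f_w(v)+\bPhi(v)\Gamma f(w).
\]
Also $\cH_nf_w(v)=\cH_nf(w\oplus v)$ for $v\ne\emp$, because $\cH_n$ only appends blocks according to the top color. Integrating against $\bm Q(\hat w,\dd v)$ gives $\cQ\Gamma f\ge\cP\cH_nf+\bV\Gamma f$. Therefore
\[
\Gamma f=\cD_0(\cN\bA^{-1}f+\cQ\Gamma f)\ge\cD_0\cH_{n+1}f+\cD_0\bV\,\Gamma f .
\]
Iterating this inequality and using the first identity in \eqref{eq:three} gives $\Gamma\ge\cD\cH_{n+1}$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cycles.} Starting from an empty stack, a cycle lasts until $\chi=\inf\{t\ge\rho:W_t=0\}$, at which time the next cycle begins. For a general initial state the first cycle begins at $\tau$. By \eqref{eq:ring} and \eqref{eq:fixed}, the matrix with entries $\Prob_{\emp,i}(\chi<\infty,J_\chi=j)$ is
\begin{align*}
\bm P&=\theta^{-2}(\bPi_\theta\bPhi+\bLam\cQ\bPhi)(\emp)\\
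&=\theta^{-2}\big[\bm R_{\bU}(\partial)+\theta^2\I-\theta\bLam+\bLam(\theta\I+\bU(\partial))\big]
=\I+\theta^{-2}\Tt\partial .
\end{align*}
It is irreducible by Assumption~\ref{ass:irr}. Since $\dd t=\epsilon\,\dd\kappa_t$ at the empty stack, \eqref{eq:step0} and \eqref{eq:ring} give
\[
\theta^2\,\E_{\emp,i}\int_0^\chi f(Z_t)\,\dd t
=\big(\epsilon f+\bPi_\theta\Gamma f+\bLam(\cN\bA^{-1}f+\cQ\Gamma f)\big)_i(\emp).
\]
By Lemma~\ref{lem:green}, $\bPi_\theta\Gamma f(\emp)=\cJ\cH f(\emp)$ and $\cQ\Gamma f(\emp)=\cP\cH f(\emp)$. With \eqref{eq:Hseries} we conclude that
\begin{equation}
\label{eq:cycle}
\theta^2\,\E_{\emp,i}\int_0^\chi f(Z_t)\,\dd t=\big(\epsilon f(\emp)+\bm m(f)\big)_i .
\end{equation}
In particular, $\bm m(\e)$ is finite exactly when all mean cycle lengths are finite.

\emph{Sufficiency and convergence.} Let $\bm m(\e)$ be finite. Then $\bm P$ is stochastic, so $\Tt\partial$ is conservative and $\bm p$ is well defined and positive. Fix a phase $i$. The starts of the cycles that begin in phase $i$ are regeneration times. From one of them up to the next, the mean number of cycles that begin in phase $j$ is $p_j/p_i$. By \eqref{eq:cycle}, a regeneration period has finite mean, and its normalized mean occupation measure is \eqref{eq:main}.

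We check that the law of the period has an absolutely continuous component. With probability $\theta^{-2}(q_i(\partial)-r_i(\partial))>0$, the first ring is fictitious and finds the stack empty, and then the period equals $\rho$. On this event, the law of $\rho$ is dominated by a multiple of the measure $\E_\emp[\dd\ell_t]$ of the phase-$i$ motion. If $\epsilon=1$, that measure is absolutely continuous because $\dd\ell_t\le\dd t$.

If $\epsilon=0$, we must show that $\dd\ell$ almost surely gives no mass to a given Lebesgue null set. By local equivalence of the laws we may take $b_i=0$. The inverse $\ell^{-1}$ is then a subordinator. Its jumps are those of the stable subordinator of index $1/2$ from Step 1, each multiplied by a factor between $1/\sup a_i$ and $1/\inf a_i$. So its L\'evy measure $n$ satisfies $c_1t^{-1/2}\le n(t,\infty)\le c_2t^{-1/2}$ with positive constants. For small fixed $\delta>0$, this gives $n(\delta t,t]\ge c_1t^{-1/2}$ for all $t>0$. Taking $t=1/|u|$ yields
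\[
\int(1-\cos us)\,n(\dd s)\ge c_1(1-\cos\delta)|u|^{1/2}.
\]
Hence $\ell^{-1}(y)$ has an integrable characteristic function, and so a density, for every $y>0$; this is Orey's argument \citep[Proposition~28.3]{Sato1999}. For a null set $N$ we get $\E\int\1_N\,\dd\ell=\int_0^\infty\Prob(\ell^{-1}(y)\in N)\,\dd y=0$, as required.

A regenerative process with almost surely finite delay, whose period has finite mean and an absolutely continuous component, converges in total variation to its normalized mean occupation measure \citep[Corollary~VI.1.4]{Asmussen2003}. The delay is finite from any state with $(\bPhi(w)\e)_i=1$. This proves the convergence statement. A total-variation limit of the laws of a Markov process is stationary, so $\pi$ is stationary.

\emph{Necessity.} Let $\pi'$ be any stationary law, and put $f_0(w)=e^{-\theta|w|}\e$. By \eqref{eq:theta}, $\bPi_\theta f_0\ge f_0$. So \eqref{eq:series} gives
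\begin{equation}
\label{eq:bound}
\Gamma f_0\le\Gamma\bPi_\theta f_0=\sum_{n\ge1}(\cD_0\cQ)^nf_0\le\bPhi\e\le\e .
\end{equation}
Also $\E\rho\le1$, because $q_i\ge1$. Thus the mean integral of $f_0$ is at most $1$ before the first cycle and at most $2$ during each cycle. If $N_t$ counts the cycles begun by time $t$, then
\[
t\,\pi'(f_0)\le1+2\,\E_{\pi'}N_t .
\]
Suppose that the cycle from some phase has infinite mean length. By irreducibility of $\bm P$, for every $i$ the time between the starts of successive cycles in phase $i$ has infinite mean, possibly because it is infinite with positive probability. The elementary renewal theorem, applied to each $i$, gives $\E_{\pi'}N_t=o(t)$. This contradicts $\pi'(f_0)>0$. Hence $\bm m(\e)$ is finite.

\emph{Uniqueness.} Since $f_0$ is strictly positive, the ergodic theorem gives $\int_0^\infty f_0(Z_t)\,\dd t=\infty$ almost surely under $\Prob_{\pi'}$. By \eqref{eq:bound}, the integral up to $\tau$ is finite. So $\tau<\infty$ almost surely, that is, $(\bPhi(w)\e)_i=1$ for $\pi'$-almost every $(w,i)$. By the convergence already proved, the law of $Z_t$ under $\Prob_{\pi'}$ tends to $\pi$. Therefore $\pi'=\pi$.
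\end{proof}

\end{document}
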